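# THE LONGEST RUNS OF THE MINIMAX ALGORITHM AND OF THE DUAL NETWORK SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponential growth rate of the longest improving sequences of pivots for systems $t_j-t_i\le q_{ij}$ on $n+1$ nodes, when any improving pivot may be chosen. The dual network simplex method can make $4^{n-o(n)}$ non-degenerate pivots. The algorithm that confines itself to the minimax points can make $2^{n-o(n)}$. Both rates are best possible, since they match the numbers of vertices available. The classical bad networks have rate $\sqrt2$ per node.

## 1. INTRODUCTION.

**A)** Let $X=\{0,1,\dots,n\}$. The problem studied in [1] is to maximize $L(t)=\sum_{i=1}^n c_it_i$ on the polytope

$$Z_q^0=\{t:\ t_j-t_i\le q_{ij}\ \ (i,j\in X),\ \ t_0=0\}.$$

It is the dual of the uncapacitated minimum cost flow problem. The polytope, assumed non-empty, does not change if $q$ is replaced by its shortest path closure $\varepsilon$, called a *semitension*. We say that $\varepsilon$ is *strict* if $\varepsilon_{ij}+\varepsilon_{jk}>\varepsilon_{ik}$ whenever $j\ne i,k$.

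Suppose that no $c_i$ vanishes, and put $A=\{i:c_i>0\}\cup\{0\}$ and $B=\{i:c_i<0\}\cup\{0\}$. The optimum lies in the set $M$ of *minimax* points. By [1, §2], a feasible $t$ is minimax if and only if each non-zero node lies on a pair $(i,j)\in B\times A$ with $t_j-t_i=\varepsilon_{ij}$. At a minimax vertex these tight pairs connect $X$.

The algorithm of [1, §4] keeps a minimax vertex and a spanning tree of such pairs, without directed paths of length two. A pivot deletes a pair of the tree and shifts the block not containing $0$, in the direction that slackens this pair, until another pair of $B\times A$ stops it. Any pair for which this direction increases $L$ may be chosen. The pivot is *non-degenerate* if the vertex moves. One of the two starting vertices proposed in [1] is $\rho^*$, given by

$$\rho^*_j=\varepsilon_{0j}\quad(j\in A),\qquad \rho^*_i=\max_{j\in A}(\varepsilon_{0j}-\varepsilon_{ij})\quad(i\in B).$$

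**B)** We ask how much the restriction to $M$ saves in the worst case. An edge path is *monotone* if $L$ increases strictly along it.

**THEOREM 1.** *Let $\Pi(n,p)$ be the largest number of non-degenerate pivots in a run of this algorithm, over all problems with $p$ negative and $n-p$ positive coefficients. Then $\Pi(n,p)<\binom np$. If $n\to\infty$ and $p/n\to\alpha\in(0,1)$, then*

$$\Pi(n,p)=\binom np^{1-o(1)}.$$

*The lower bound is attained by runs that start at $\rho^*$ and have no degenerate pivot, with a strict semitension. In particular $\max_p\Pi(n,p)=2^{n-o(n)}$.*

**THEOREM 2.** *Let $\Psi(n)$ be the greatest length of a monotone path on $Z^0_q$, over all $q$ and $c$. Then $\Psi(n)<\binom{2n}n$ and*

$$\Psi(n)=4^{\,n-o(n)}.$$

*The lower bound is attained on simple polytopes, by runs of the dual network simplex method without degenerate pivots.*

On the exponential scale, then, the restriction to $M$ takes exactly the square root of the worst case. For strict semitensions it does not change the worst-case rate, although $Z_\varepsilon^0$ may still have $\binom{2n}n$ vertices [6].

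**THEOREM 3.** *If $\varepsilon$ is strict, every monotone path on $Z^0_\varepsilon$ has at most $(n+2)\binom{n-1}{\lfloor (n-1)/2\rfloor}$ vertices.*

**C)** The comparison of the longest monotone path with the number of vertices goes back to Klee [8]. For general polytopes with given dimension and number of facets, the two maxima can differ [13]. On the primal side of network problems, Pak [12] found monotone paths through a constant fraction of the vertices of the Birkhoff polytope; see [4] for related polytopes.

Zadeh [14] gave networks with $2k+2$ nodes on which several flow methods take of the order of $2^k$ iterations. The construction of Disser and Skutella [5] for successive shortest paths also spends two nodes on each doubling. This gives the rate $\sqrt2$ per node, and we know of no earlier lower bound with a larger rate for the dual method. Our bounds concern the worst choice of pivots. Polynomial rules for the dual network simplex method are known [11].

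Our example is a counter, as in Klee and Minty [9]. Each digit ranges over *all* the vertices of a dual transportation polyhedron of fixed size $k$. The difficulty is to advance and reset the digits with only $o(k)$ further nodes per digit.

**D)** A *network* $N$ is a connected directed graph with a bound $q_{ij}$ on each arc. Its polyhedron consists of the potentials with $t_j-t_i\le q_{ij}$ on all arcs, taken modulo constants. An objective is given by node *weights* of sum zero; in A) this amounts to setting $c_0=-\sum_{i\ge1}c_i$. We write $c(D)=\sum_{i\in D}c_i$, and $1_D$ for the characteristic function of $D$.

The dimension of the open face containing $t$ is one less than the number of components of the graph of tight arcs. A vertex is *regular* if this graph is a tree, and a path is regular if all its vertices are. A regular monotone path is a sequence of non-degenerate dual simplex pivots. The bounds are *generic* if their signed sum around every cycle is non-zero. In that case all vertices are regular.

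A regular monotone path survives each of the following operations:

- a sufficiently small perturbation of the bounds;
- the addition of arcs that are slack along the path;
- the addition of a leaf whose arc is kept tight, its weight being subtracted from that of its neighbour.

In a *bipartite* network every arc goes from a *row* to a *column*. We use two published results.

**(F1)** (Balinski and Russakoff [3].) The polyhedron of a complete bipartite network with $a+1$ rows and $b+1$ columns has at most $\binom{a+b}a$ vertices. It has exactly that many if all of them are regular.

**(F2)** (Alon and Vu [2], extending Håstad [7].) Let $\chi(h)$ be the largest absolute value of an entry of the inverse of an invertible $h\times h$ matrix of zeros and ones. Then $\chi(h)=h^{(1/2+o(1))h}$.

## 2. THE UPPER BOUNDS.

**A)** Let $t$ be a minimax vertex. Form the complete bipartite network with rows $B$, columns $A$ and bounds $\varepsilon_{ij}$. The node $0$ appears on both sides, and its two copies are joined by a tight arc. The tight graph of $(t|_B,t|_A)$ is therefore connected, and this point is a vertex. By (F1) there are at most $\binom np$ minimax vertices, so $\Pi(n,p)<\binom np$.

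In the same way, each vertex $t$ of $Z_q^0$ gives a vertex $(t,t)$ for the network with rows $X$ and columns $X$. Hence $\Psi(n)<\binom{2n}n$.

**B)** *Proof of Theorem 3.* By strictness, no node has both an entering and a leaving tight arc. At a vertex, each node is thus either a source or a sink of the tight graph.

Suppose that a node $v$ changes type along an edge. Then $v$ is isolated in the tight graph of the open edge, so the edge has direction $1_{\{v\}}$ modulo constants. The node is a source at the lower end and a sink at the upper end. On a monotone path the sense of this change is fixed by the sign of $c_v$, so each node changes type at most once.

The path therefore meets at most $n+2$ partitions of $X$ into sources and sinks. By (F1), each partition belongs to at most $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ vertices. ∎

## 3. FRAMES AND ASCENTS.

**A)** We first move the rows alone, and allow ourselves to stop them wherever we wish. The columns that provide the stops will be added in §5.

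Let $U$ be a finite set with weights $c$ such that $c(U)=0$ and $c(D)\neq0$ for every proper non-empty subset $D$. Points $x\in\mathbb R^U$ are normalized by $x_o=0$ for a fixed $o\in U$, and distances are measured in the maximum norm. Let $K(c)$ be the convex cone generated by all the constant functions and by the $1_D$ with $c(D)>0$.

A *wall* is an equation $x_u-x_v=\alpha$, regarded also as an edge $uv$. A wall is either *ordinary* or *marked*, and a marked wall carries the inequality $x_u-x_v\ge\alpha$. A *frame* $F$ is a set of walls forming a spanning tree of $U$. It determines a point $x(F)$. A *step* replaces one wall of a frame by another and strictly increases $c\cdot x$. An *ascent* is a sequence of steps.

Steps are easily produced. Delete a wall from $F$, and let $D$ be the side with $c(D)>0$. Choose any $\lambda>0$ and any edge across the cut, and put on that edge the ordinary wall through $x(F)+\lambda1_D$. Thus every exchange of tree edges, including the replacement of an edge by itself, can be made by a step of any length $\lambda>0$. Using $x(F)-\lambda1_D$ instead gives a *backward step*, that is, a frame from which one step leads to $F$.

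**LEMMA 1.** *Let $F,F'$ be frames with $x(F')-x(F)$ in the interior of $K(c)$. Suppose that $c<0$ at both ends of every marked wall. Let $O$ be an open convex set that contains every point within $1/4$ of $x(F)$ satisfying strictly all the inequalities marked in $F$, and likewise for $F'$. Then there is an ascent from $F$ to $F'$ made of three consecutive parts:*

*i) frames within $1/4$ of $x(F)$ whose marked walls are among those of $F$, and whose points satisfy strictly the other inequalities marked in $F$;*

*ii) frames without marked walls, whose points lie in $O$;*

*iii) frames as in i), with $F'$ in place of $F$.*

*Proof.* Recall that two spanning trees containing a given forest are connected by exchanges that keep the forest.

Take a marked wall $e$ of $F$, with inequality $x_u-x_v\ge\alpha$. Let $C$ be the component of $v$ in the forest of the other marked walls. Then $c(C)<0$. Some spanning tree contains all the marked walls and has $e$ as its only edge leaving $C$. Pass to this tree by short steps that exchange only ordinary walls. Then replace $e$ by one more short step. This raises $U\setminus C$, which contains $u$, so the inequality of $e$ becomes strict.

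Repeat this for every marked wall, taking each step so short that the strict inequalities already obtained persist. We reach a frame $F_1$ without marked walls, as close to $F$ as we wish.

Treat $F'$ in the same way with backward steps, now taking for $C$ the component of $u$. The backward step that replaces $e$ lowers $U\setminus C$, which contains $v$, so the inequality again becomes strict. After further short backward steps we have a frame $F_2$ without marked walls and with the same underlying tree as $F_1$. If all these steps are short enough, then $x(F_1),x(F_2)\in O$, and $y=x(F_2)-x(F_1)$ is interior to $K(c)$.

Subtracting from $y$ a small positive multiple of $\sum_{c(D)>0}1_D$ leaves it in $K(c)$. Hence, modulo constants,

$$y=\sum_{c(D)>0}\lambda_D1_D\qquad\text{with every }\lambda_D>0 .$$

Every cut of $U$ is obtained by deleting an edge from some spanning tree. So there is a closed sequence of exchanges, starting at the tree of $F_1$, in which each $D$ with $c(D)>0$ is the rising side $n_D\ge1$ times. Give each of these steps the length $\lambda_D/(Rn_D)$, and run through the sequence $R$ times.

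We end with the tree and the point of $F_2$, hence at $F_2$. All intermediate points are within $O(1/R)$ of the segment from $x(F_1)$ to $x(F_2)$. For large $R$ they lie in $O$. ∎

**B)** In a bipartite network, a potential $x$ on the rows has the maximum extension $\hat x$ of [1, §2.A], whose value at a column $j$ is

$$\hat x_j=\min_u\,(x_u+q_{uj}).$$

Call a tree $T$ of the network a *support* of $x$ if it contains all the rows and, for each column $j$ that it contains, its arcs into $j$ are exactly the arcs into $j$ that are tight at $\hat x$. Nothing is required of the other columns.

**LEMMA 2.** *Let $c$ be weights of sum zero on the rows, and let $x^0,\dots,x^\ell$ have supports $T^0,\dots,T^\ell$. Suppose that for each $\nu<\ell$ we have $c\cdot x^{\nu+1}>c\cdot x^\nu$, and the rows lie in at most two components of $T^\nu\cap T^{\nu+1}$.*

*Perturb the bounds slightly and generically. Give each column a small weight $\kappa>0$, and subtract the total from the weight of one row. Then there is a regular monotone path with at least $\ell$ edges, along which every arc common to all the $T^\nu$ stays tight.*

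*Proof.* Normalize all points to vanish at the row that compensates the column weights. After the perturbation, redefine $x^\nu$ by the equations of $T^\nu$. By continuity, $T^\nu$ is still a support and $c\cdot x^\nu$ still increases with $\nu$. Every column has a tight arc, so $\hat x^\nu$ is a vertex.

Let $x$ run along the segment from $x^\nu$ to $x^{\nu+1}$. The set of $x$ for which a given arc attains the minimum at its column is convex. Hence the arcs of $T^\nu\cap T^{\nu+1}$ stay tight. The tight graph of $\hat x$ thus has at most two components, and $\hat x$ moves within the edges and vertices of the polyhedron.

On each of the finitely many segments, $c\cdot x$ grows at a constant positive rate, and each $\hat x_j$ is a Lipschitz function of $x$. For small $\kappa$ the whole objective therefore increases strictly. So the curve is a monotone edge path through $\hat x^0,\dots,\hat x^\ell$. It is regular because the bounds are generic. ∎

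## 4. THE CELL AND ITS WEIGHTS.

**A)** Fix $a,b\ge1$ with $k=a+b\ge4$, and put $S=\binom ka$. The *cell* is the complete bipartite network with rows $I=\{r_0,\dots,r_a\}$ and columns $0,\dots,b$. Its *diagonal* arcs are the $(r_i,i)$ with $i\le\min(a,b)$. Implied constants in this section and the next are absolute.

**LEMMA 3.** *The cell can be given integer bounds of absolute value $2^{O(k)}$ such that:*

*i) it has $S$ regular vertices, and all diagonal arcs are tight at each of them;*

*ii) their row potentials $x^1,\dots,x^S$, normalized at $r_0$, have distinct sums.*

*Proof.* Let $R=(k+2)^22^{k+2}$. Choose the entries of a matrix $q'$ independently and uniformly in $\{1,\dots,R\}$, and then subtract $2R$ from the diagonal ones.

We use the isolation argument of [10]. Fix a square submatrix and one of its entries. Given the other entries, at most one value of this entry puts it in some, but not all, of the optimal assignments of the submatrix. There are fewer than $R$ such choices of a submatrix and an entry. So for some $q'$ every square submatrix has a unique optimal assignment. A cycle of tight arcs would give two optimal assignments on its rows and columns. Hence all vertices are regular, and by (F1) there are $S$ of them.

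Suppose that the diagonal arc $(r_i,i)$ is slack at a vertex $t$. There are tight arcs $(r_i,j)$ and $(r_{i'},i)$ with $j\neq i$ and $i'\ne i$. Then

$$t_j-t_{r_{i'}}>q'_{ij}+q'_{i'i}-q'_{ii}>R\ge q'_{i'j},$$

which is impossible.

Now put $q=(k+3)4^kq'+\xi$, where the entries of $\xi$ are independent and uniform in $\{1,\dots,4^k\}$. The slack of an arc outside a tree is an alternating sum of at most $k+2$ bounds, and it was at least $1$ for $q'$. So the same $S$ trees define regular vertices for $q$.

For each tree, $\sum_{u\in I}(x_u-x_{r_0})$ is a linear form in $q$. Its non-zero coefficients are exactly those of the tree arcs that do not enter a leaf column. These arcs determine $x$, and hence the vertex, so the $S$ forms are distinct. Two of them take equal values with probability at most $4^{-k}$. Since $\binom S2<4^k$, some $\xi$ gives ii). ∎

We number the vertices so that the sums decrease. The $x^s$ are integral and of size $2^{O(k)}$, and

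$$\sum_{u\in I}(x^{s+1}_u-x^s_u)\le-1.\tag{1}$$

**B)** To apply Lemma 1, the gain (1) in one cell must pay, within $K(c)$, for a displacement of size $2^{O(k)}$ in the next cell. The cone depends only on the signs of the sums $c(D)$, so it is not enough to make the next cell light. We force the required ratio through these signs, by means of (F2).

Let $Q$ be an invertible zero-one matrix of order $h$ whose inverse has an entry of absolute value $\chi=\chi(h)$. We may assume that this entry is in the first row $(\beta_1,\dots,\beta_h)$ of $Q^{-1}$. Put $\sigma_j=\operatorname{sign}\beta_j\in\{0,\pm1\}$ and $w=Q^{-1}\sigma$. Then $w_1=\sum_j|\beta_j|\ge\chi\ge1$.

A *level* is a set $V$ of rows with the following weights $\gamma$, whose sum is zero.

| row | $u\in I$ | $g_i\ (i\le h)$ | $g_i'\ (i\le h)$ | $\tau$ | $\tau'$ | $o$ | $o'$ |
|---|---|---|---|---|---|---|---|
| weight | $-w_1$ | $w_i$ | $-w_i$ | $1/2$ | $-1/2$ | $(a+1)w_1$ | $0$ |

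**LEMMA 4.** *Let $U\supseteq V$ be finite, and extend $\gamma$ by zero. Let $c(U)=0$ and $\|c-\gamma\|_1<1/2$. Suppose that $y\in\mathbb R^U$ vanishes at $o,\tau,\tau'$ and at all $g_i,g_i'$, and that*

$$\sum_{u\in I}y_u\le-1,\qquad\|y\|_1<\frac{\chi-1}2 .$$

*Then $y$ is interior to $K(c)$.*

*Proof.* Let $f\ne0$ satisfy $f(U)=0$, and $f(D)\ge0$ whenever $c(D)>0$. By separation it suffices to prove $f\cdot y>0$.

If $\gamma(D)\ge1/2$ then $f(D)\ge0$. Passing to complements, if $\gamma(D)\le-1/2$ then $f(D)\le0$. In particular $f(\tau)\ge0\ge f(\tau')$. Put $\theta=f(\tau)-f(\tau')$. For a set $D$ that avoids $\tau$ and $\tau'$, adjoining one of these two rows shows that

$$\begin{aligned}
\gamma(D)=0&\ \Longrightarrow\ |f(D)|\le\theta,\\
\gamma(D)=1&\ \Longrightarrow\ f(D)\ge-f(\tau'),\\
\gamma(D)=-1&\ \Longrightarrow\ f(D)\le-f(\tau).
\end{aligned}\tag{2}$$

Let $D_j=\{g_i:Q_{ji}=1\}$ and $D'_j=\{g'_i:Q_{ji}=1\}$. Then $\gamma(D_j)=\sigma_j=-\gamma(D'_j)$. Also $f(g_1)=\sum_j\beta_jf(D_j)$, and similarly for $g_1'$. By (2),

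$$f(g_1)-f(g_1')=\sum_j|\beta_j|\,\sigma_j\big(f(D_j)-f(D_j')\big)\ge\chi\theta .$$

Since $|f(g_1)+f(g_1')|\le\theta$, we get $f(g_1)\ge(\chi-1)\theta/2$.

Again by (2), $|f(u)+f(g_1)|\le\theta$ for $u\in I$, and $|f(u)|\le\theta$ for $u=o'$ and for $u\notin V$. Therefore

$$f\cdot y\ge f(g_1)-\theta\|y\|_1 .$$

The right side is positive unless $\theta=f(g_1)=0$.

In that case (2) gives $f(D_j)=0$ when $\sigma_j=0$, and $\sigma_jf(D_j)\ge0$ otherwise. From $\sum_j\beta_jf(D_j)=0$ it follows that every $f(D_j)$ vanishes. As $Q$ is invertible, every $f(g_i)$ vanishes. By (2), $f$ then vanishes at all rows other than $o$, and hence at $o$. This contradicts $f\neq0$. ∎

## 5. THE COUNTER.

**PROPOSITION 1.** *There is a constant $C(a,b)$ such that, for every $m\ge2$, some bipartite network has the following properties.*

*i) Its nodes are those of $m$ disjoint copies of the cell and at most $O(mk/\log k)+C(a,b)$ others.*

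*ii) Its rows have negative weights and its columns have positive weights.*

*iii) It has a regular monotone path with at least $(S-2)^{m-1}$ edges, along which the diagonal arcs of all the copies stay tight.*

The proof occupies this section.

**A) The states of a level.** In *state* $s$, for $1\le s\le S$, a level has the potential $x^s$ on $I$ and the value $0$ at $o,\tau,\tau'$ and all $g_i,g'_i$. At the remaining row,

$$x_{o'}=-1\ \text{ if } s<S,\qquad x_{o'}=+1\ \text{ if } s=S.\tag{3}$$

We describe this point by a frame. Its ordinary walls join $o$ to $r_0,\tau,\tau',o'$ and to each $g_i,g'_i$. We call them *resting walls*. Counting both alternatives in (3), a level has $2h+5$ of them.

For each column $j$ of the cell, choose an *owner* $v$ among its neighbours in the tree of the $s$-th vertex. If $j$ has a diagonal arc, the owner is $r_j$. For each other neighbour $u$ of $j$, take the marked wall with inequality

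$$x_u+q_{uj}\ge x_v+q_{vj}.$$

These walls form a spanning tree of $I$ and complete the frame.

Non-zero slacks in the cell are at least $1$. This gives the following fact.

**(∗)** Let $x$ be within $1/4$ of a translate of state $s$, and let it satisfy the marked inequalities. Then the tight arcs of the cell at $\hat x$ are the arcs from the owners, together with the arcs $(u,j)$ whose marked inequality is an equality.

**B) Two levels.** Choose $\tilde\gamma$ on $V$ with $\tilde\gamma(V)=0$ and $\|\tilde\gamma-\gamma\|_1<1/4$, such that no proper non-empty subset has sum zero. Take copies $V_1,V_2,\dots$ of $V$, with weights $\tilde\gamma^1,\tilde\gamma^2,\dots$. Write $o_l$ for the row $o$ of $V_l$, and identify the row $o'$ of $V_l$ with $o_{l+1}$.

On $U=V_1\cup V_2$, normalized at $o_1$, put $c=\tilde\gamma^1+\mu\tilde\gamma^2$. For small $\mu>0$ we have $\|c-\gamma\|_1<1/2$, and $c<0$ on both copies of $I$.

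We may also assume that $c(D)\ne0$ for each proper non-empty $D\subset U$. This is clear for small $\mu$ if $D$ splits $V_1$. Otherwise $D$ or its complement is a non-empty subset of $V_2\setminus\{o_2\}$, and its weight is non-zero by the choice of $\tilde\gamma$.

Consider the changes of the pair of states

$$(s,S)\longrightarrow(s+1,s'),\qquad 1\le s<S,\quad s'\in\{1,S\}.\tag{4}$$

The displacement $y$ of such a change vanishes at the rows $o,\tau,\tau',g_i,g_i'$ of $V_1$. Its sum over the first copy of $I$ is at most $-1$, by (1). Moreover $\|y\|_1\le2^{O(k)}+4h$. By (F2) we can choose

$$h=O(k/\log k)$$

so that $\|y\|_1<(\chi(h)-1)/2$ for all these changes. By Lemma 4, each $y$ is then interior to $K(c)$.

Let $O$ be the set of points at which each diagonal arc of the two cells is the only tight arc into its column. It is open and convex, and by (∗) it satisfies the hypothesis of Lemma 1. That lemma gives an ascent for each change (4), and we fix these ascents.

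Let $\Omega$ be the finite set of ordinary walls that occur in them, other than the resting walls of the two levels. Let $\Lambda\ge1$ bound all the coordinates of their points in absolute value, and also the coordinates of all pairs of states. Neither $\Omega$ nor $\Lambda$ depends on $m$.

**C) Many levels.** On $V_1\cup\dots\cup V_m$ take the weights $\sum_l\mu^{l-1}\tilde\gamma^l$. Start with the states $(s_1,\dots,s_m)=(1,S,\dots,S)$, and repeat the following *operation* until all the states equal $S$.

> Let $l$ be the last level with $s_l<S$. Increase $s_l$ by one. If the new value is less than $S$ and $l\le m-2$, set $s_{l+1}=1$.

The levels with state less than $S$ always form an initial segment. The number of operations is $N_{m-1}$, where $N_1=S-1$ and $N_j=S-1+(S-2)N_{j-1}$. This is at least $(S-2)^{m-1}$.

Each operation is a change (4) on $V_l\cup V_{l+1}$. We carry it out by the corresponding ascent, while every other level keeps the frame of its state. Such a level moves rigidly, and its weights $\tilde\gamma$ have sum zero. So every step increases the objective. We obtain a single ascent on all the rows, with at least $(S-2)^{m-1}$ steps.

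**D) The columns.** We represent a wall $x_u-x_v=\alpha$ by two arcs into a column, one from $u$ with bound $0$ and one from $v$ with bound $\alpha$. This is the classical device that turns a capacitated arc into a node. Here the same column will serve many levels.

Fix an integer $d>5\Lambda+2$. The network has columns of three kinds.

1. Each level has a copy of the columns and arcs of the cell.
2. Each level has one column for each of its resting walls.
3. There is one column for each wall in $\Omega$ and each residue class modulo $d$ that meets $\{1,\dots,m-1\}$. It receives the two arcs of that wall from every pair $V_l\cup V_{l+1}$ with $l$ in the class.

There are at most $d|\Omega|$ columns of the third kind, whatever the value of $m$.

Suppose that a wall of $\Omega$ belongs to the current frame during an operation at level $l$. We claim that its two arcs from $V_l\cup V_{l+1}$ are exactly the tight arcs into its column.

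Normalize $x_{o_l}=0$. These two arcs offer the column the same value, which is at most $\Lambda$. The levels before $l$ have states less than $S$, and those after $l+1$ have state $S$. By (3),

$$x_{o_{l'}}=l-l'\quad(l'<l),\qquad x_{o_{l'}}\ge l'-l-2-\Lambda\quad(l'\ge l+2).$$

If $|l'-l|\ge d$, both $V_{l'}$ and $V_{l'+1}$ are at rest, so their rows have values at least $d-2-2\Lambda$. Since $|\alpha|\le2\Lambda$, their arcs offer at least $d-2-4\Lambda>\Lambda$. This proves the claim.

**E) The path.** To each frame of the ascent associate the following arcs:

- the two arcs of each of its ordinary walls;
- all the tight arcs of the cells at rest;
- in the two working cells, all the tight arcs during parts i) and iii) of Lemma 1, and the diagonal arcs during part ii).

By D), (∗) and the definition of $O$, these arcs form a support of the point of the frame. Two consecutive frames share all their walls but one, and a shared wall is represented by the same two arcs in both. So the rows lie in at most two components of the intersection of consecutive supports. Every support contains all the diagonal arcs. Lemma 2 now gives a path as in iii).

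The columns have positive weights, and the rows of the cells have negative weights. To each other row attach a leaf column of large positive weight, as in 1.D. This gives ii).

Outside the cells we have used $O(h)$ nodes per level and at most $d|\Omega|$ further columns. This gives i), and proves Proposition 1. ∎

## 6. THE LOWER BOUNDS.

**A)** *Proof of Theorem 2.* Apply Proposition 1 with $a=b$, and contract the diagonal arcs, adding the weights of their ends. The face on which these arcs are tight is the polyhedron of the contracted network. It carries the same regular monotone path.

The contracted network has at most $m\,(a+O(a/\log a))+C(a,a)$ nodes. For large $n$, take $m$ as large as possible subject to this number being at most $n+1$. Add leaves until there are $n+1$ nodes, and add the missing arcs with large bounds. Perturb generically, and name one node $0$. The resulting polytope $Z^0_q$ is simple, and

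$$\liminf_{n\to\infty}\frac{\log_2\Psi(n)}n\ \ge\ \frac{\log_2\big(\binom{2a}a-2\big)}{a+O(a/\log a)}.$$

The right side tends to $2$ as $a\to\infty$. Together with 2.A, this proves the theorem. ∎

**B)** For Theorem 1 we must also reach the first vertex of the path from $\rho^*$.

**LEMMA 5.** *Let $N$ be a bipartite network with negative row weights and positive column weights, and suppose that it has a regular monotone path with $\ell$ edges. Then there is a problem on the nodes of $N$ and one new node $0$ such that:*

*i) $B\setminus\{0\}$ is the set of rows and $A\setminus\{0\}$ is the set of columns;*

*ii) its bounds form a strict and generic semitension;*

*iii) some run of the algorithm from $\rho^*$ has at least $\ell$ pivots.*

*Proof.* Let $t$ be the first vertex of the path, and $T$ its tree. Root $T$ at a column $j_1$, and number the columns $j_1,\dots,j_\nu$ so that ancestors come first. Let $G_i$ consist of $j_i$ and its children. These sets partition the nodes of $N$. Fix a row $r\in G_1$.

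Take $\delta>0$ small and $\Gamma$ large. Add the node $0$, with potential $0$, and arcs with the bounds

$$q_{0j_i}=t_{j_i}+\delta(\nu-i)\quad(1\le i\le\nu),\qquad q_{r0}=\Gamma-t_r .$$

For $1\le s\le\nu$, let $t^s$ equal $t+\delta\,(\nu-\max(s,i))$ on $G_i$. This point is feasible. Its tight arcs are:

- the arcs of $T$ inside the sets $G_i$;
- the arc of $T$ from the parent of $j_i$ to $j_i$, for $2\le i\le s$;
- the arcs $(0,j_i)$, for $i\ge s$.

They form a spanning tree. The passage from $t^s$ to $t^{s+1}$ is an edge, along which $G_1\cup\dots\cup G_s$ is lowered.

From $t^\nu=t$, lower all the nodes of $N$ by $\Gamma$. This is also an edge, and it ends at the tree $T+(r,0)$. Then follow the given path, keeping $(r,0)$ tight. For large $\Gamma$ the arcs $(0,j_i)$ stay slack.

Subtract a large constant from $c_r$. All the preliminary edges lower $r$, so they now increase $L$. On the rest of the path $r$ is fixed, so $L$ is altered only by a constant. The whole path is thus regular and monotone.

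Next add $\Gamma$ to the potentials of the columns and to the bounds of all the arcs into columns. As $\Gamma\to\infty$, every bound is now $\Gamma+O(1)$, and every difference of potentials on the path is at most $\Gamma+O(1)$. Give the missing arcs the bound $3\Gamma/2$. They are slack along the path, and the bounds form a strict semitension. Both properties persist under a small generic perturbation.

Every tree on the path consists of pairs of $B\times A$ and has no directed path of length two. So the vertices are minimax, and each edge is a pivot of the algorithm. At the first vertex, $(0,j)$ is tight for every column $j$, and every row has a tight arc into a column. That vertex is therefore $\rho^*$. ∎

Since the semitension is generic, no pivot is degenerate. The run can be continued in any way until it reaches an optimum.

**C)** *Proof of Theorem 1.* Let $p/n\to\alpha$. Fix a large $k$, and put $a=\lfloor\alpha k\rfloor$ and $b=k-a$.

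There is a number $\delta_k=O_\alpha(1/\log k)$ such that, for $m=\lfloor(1-\delta_k)n/k\rfloor$ and all large $n$, the network of Proposition 1 has at most $p$ rows and at most $n-p$ columns. Add leaf rows of weight $-1$ and leaf columns of weight $1$ until these numbers are exact. This preserves the signs of all the weights. Lemma 5 gives

$$\liminf_{n\to\infty}\frac{\log_2\Pi(n,p)}n\ \ge\ \frac{1-\delta_k}k\,\log_2\Big(\binom ka-2\Big).$$

As $k\to\infty$, the right side tends to $-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$. This is also the limit of $n^{-1}\log_2\binom np$. Together with 2.A, this proves the theorem. ∎

**REMARK.** If the network in C) is completed only by arcs from rows to columns, with large bounds, it becomes a transportation problem with positive supplies and demands. In particular, the largest number of non-degenerate dual simplex pivots on an $N\times N$ transportation problem is $4^{N-o(N)}$. The upper bound is (F1).

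**CONCLUDING REMARK.** We have not estimated $C(a,b)$, so the proof gives no explicit rate for the terms $o(n)$. We do not know whether $\Pi(n,\lfloor n/2\rfloor)$ and $\Psi(n)$ are within polynomial factors of the numbers of vertices. Nor do we know whether a classical rule, such as Dantzig's, attains the rates $2$ and $4$.
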